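# Pareto-Optimal Benders Cuts for Integer Master Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Benders cut is Pareto-optimal in the sense of Glomb, Liers and Rösel if no other Benders cut leaves a strictly smaller set of master solutions that could still be optimal. Their line-shifting cuts have this property on convex master sets under an interiority condition. On integer master sets, these cuts can be dominated.

We show that on every bounded pure integer master set, a Pareto-optimal cut that excludes the iterate can be computed with polynomially many calls to an NP oracle, and in polynomial time in fixed dimension. No core point is needed. On bounded mixed-integer sets, where such a cut need not exist, the same holds with the oracle up to an arbitrarily small distance.

For integer master sets given by a decision diagram, such as $\{0,1\}^n$, we give a randomized algorithm that needs no oracle and runs in time polynomial in the input size and $1/\varepsilon$. Its cut leaves at most $O(n/\log n)$ times the minimum number of candidates, and no dominating cut removes more than an $\varepsilon$-fraction of them. On $\{0,1\}^n$, computing a Pareto-optimal cut is NP-hard, and deciding whether a given cut is dominated is $\Sigma_2^p$-complete.

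**Keywords.** Benders Decomposition, Cut Selection, Pareto-optimality

## 1. Introduction and Literature Review

Benders Decomposition (**BD**), due to Benders (1962), splits a mixed-integer linear program (**MILP**) into a master problem and a linear subproblem. Dual solutions of the subproblem provide cuts for the master problem. Usually many cuts exclude the current iterate, and one of them has to be selected.

1.1. **Literature on cut selection.** Magnanti and Wong (1981) select cuts that no other cut dominates pointwise. Fischetti et al. (2010) derive cuts from minimal infeasible subsystems. Conforti and Wolsey (2019) and Brandenberg and Stursberg (2021) aim for facets, and Hosseini and Turner (2025) maximize the distance from the iterate. Fang et al. (2026) use binary master variables to enlarge the family of valid cuts, and select from it with the criterion of Magnanti and Wong.

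The closest earlier work is Glomb et al. (2026). They compare cuts by their *solution candidate sets* (**SC-sets**), which contain the master solutions whose value can still be at most a threshold $\beta$ once the cut is added. A cut *$\beta$-dominates* another if its SC-set is strictly smaller. Their *optimal line-shifting* (**OLS**) cuts are computed by one linear program. They are not $\beta$-dominated if the master set is convex and an interiority condition holds. Legault et al. (2025) identify this linear program as a case of Conforti–Wolsey separation.

Convexity is an essential restriction. Pointwise dominance is the same on a set and on its convex hull, but $\beta$-dominance is not. Glomb et al. remark that OLS cuts may be dominated on non-convex master sets, and the master variables in their experiments are integer. We know of no earlier method that guarantees their notion of Pareto-optimality for integer master sets.

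1.2. **Known techniques used in this article.** Feeding counterexamples to the ellipsoid method is the idea behind the halfspace learning algorithms of Maass and Turán (1994). Our approximation algorithm uses the sampling lemma of Clarkson (1995) and Gärtner and Welzl (2001), and the $\varepsilon$-net argument of Haussler and Welzl (1987). It also uses rounded counting functions as in Gopalan et al. (2011).

Minimizing an SC-set resembles minimizing the number of violated relations in a linear system. For explicitly listed systems in $n$ variables, Amaldi and Kann (1998) obtain the ratio $n+1$. Berman and Karpinski (2002) obtain $O(n/\log n)$ for equations by sampling. In our setting there is one relation for each of exponentially many master solutions, so even the sample cannot be written down.

1.3. **Contribution and Structure of this Article.** We remove the convexity assumption from the guarantee of Glomb et al. and add a quantitative guarantee.

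- For bounded pure integer master sets, Theorem 3.5 gives a cut that is not $\beta$-dominated, using polynomially many calls to an NP oracle. For bounded mixed-integer sets it gives the same up to distance $\varepsilon$.
- For integer master sets given by a decision diagram, Theorem 3.9 gives a randomized polynomial-time method. Its SC-set is within a factor $O(n/\log n)$ of the smallest one and is inclusion-minimal up to an $\varepsilon$-fraction. For OLS cuts this factor can be $2^n-1$.
- Theorem 4.1 shows that the oracle in the first result cannot be removed, and that the factor in the second cannot be made constant, unless P = NP or, for randomized algorithms, NP ⊆ BPP.

The results are theoretical, and we report no computations. Section 2 fixes the notation. Section 3 presents the selection strategies, Section 4 the hardness results, and Section 5 a summary.

## 2. Benders Decomposition and Known Results

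2.1. **Benders Decomposition.** We consider the problem

$$\min\{f^Tx+c^Ty \mid Hx+Ay\ge b,\ x\in X,\ y\ge 0\},\qquad X\subset\mathbb R^n, \tag{1}$$

with rational data. The subproblem has the value $S(x):=\min\{c^Ty\mid Ay\ge b-Hx,\ y\ge0\}$. We assume that it is never unbounded, and set $S(x)=\infty$ if it is infeasible. The master problem estimates $S(x)$ by a variable $\eta$.

Throughout, a *cut* is a Benders cut $\rho^T(b-Hx)\le\alpha\eta$, represented by multipliers satisfying

$$\rho^TA\le\alpha c^T,\qquad \rho\ge0,\qquad \alpha\ge0. \tag{2}$$

It is an optimality cut if $\alpha>0$ and a feasibility cut if $\alpha=0$.

2.2. **$\beta$-Dominance and OLS Cuts.** Fix $\beta\in\mathbb Q$. The SC-set of a cut consists of all $x\in X$ for which some $\eta$ with $f^Tx+\eta\le\beta$ satisfies the cut. For both types of cuts it equals

$$C_g:=\{x\in X\mid g(x)\le0\},\qquad g(x):=\rho^T(b-Hx)+\alpha(f^Tx-\beta).$$

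We refer to a cut by its affine function $g$, and say that it *excludes* $x$ if $g(x)>0$. The cuts form a polyhedral cone in the $(n+1)$-dimensional space of affine functions. A cut $g'$ *$\beta$-dominates* $g$ if $C_{g'}\subsetneq C_g$.

We are given a rational iterate $\bar x\in X$ with $f^T\bar x+S(\bar x)>\beta$. By Farkas' lemma, this inequality holds exactly if some cut excludes $\bar x$. It is the only assumption we make on $\bar x$.

An OLS cut also needs a core point $\tilde x\in\operatorname{conv}(X)$ with $f^T\tilde x+S(\tilde x)\le\beta$. It excludes a longest possible initial piece $[\bar x,x')$ of the segment $[\bar x,\tilde x]$. Theorem 3.10 of Glomb et al. (2026) states that it is not $\beta$-dominated if $X$ is convex, $x'\ne\tilde x$ and $x'\in\operatorname{relint}(X)$. Their Theorem 3.16 computes it by one linear program under a non-degeneracy condition.

2.3. **Linear Programs with Many Constraints.** We use the ellipsoid method in the following form.

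**Theorem 2.1** (Grötschel et al., 1988, Theorem 6.4.9). *Let $P\subseteq\mathbb R^N$ be described by rational inequalities of encoding length at most $\varphi$ each, and be given by a separation oracle. One can find a point of $P$ or determine that $P=\emptyset$, and optimize a rational linear function over $P$. The number of steps and oracle calls is polynomial in $N$, $\varphi$ and the encoding length of the objective.*

## 3. $\beta$-Dominance without Convexity

Section 3.1 shows how far OLS cuts can be from Pareto-optimality. Section 3.2 explains our selection principle. Sections 3.3 and 3.4 turn it into an exact and an approximate algorithm.

3.1. **An Introductory Example.** Several of our instances have the same form. For affine functions $h_1,\dots,h_k$, let

$$f=0,\qquad \beta=1,\qquad S(x)=\min\{y\ge0\mid y\ge1+h_i(x),\ i=1,\dots,k\}. \tag{3}$$

Here (2) requires $\sum_i\rho_i\le\alpha$. Hence the cuts are exactly the functions $\sum_i\rho_ih_i-\sigma$ with $\rho\ge0$ and $\sigma\ge0$.

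**Example 3.1.** Let $X=\{0,1\}^n$ with $n\ge2$, and consider (3) with

$$h_1(x)=x_1-\sum_{i>1}x_i-\tfrac14,\qquad h_2(x)=\sum_{i}x_i-\tfrac34 .$$

Let $\bar x=e_1$ and $\tilde x=\frac1{4n}(1,\dots,1)^T$. Both functions are positive at $\bar x$ and negative at $\tilde x$.

Let $x'$ be the zero of $h_1$ on the segment. Since $\sum_{i>1}x'_i<\frac14$, we have $h_2(x')=2\sum_{i>1}x'_i-\frac12<0$. So no cut excludes $x'$, and only multiples of $h_1$ vanish there. Thus $h_1$ is the unique OLS cut up to scaling. As $x'\in(0,1)^n$, it is not $\beta$-dominated on $[0,1]^n$.

On $X$, however, $h_1$ excludes only $e_1$, whereas $h_2$ excludes every point except $0$. The SC-sets have $2^n-1$ elements and one element, respectively.

3.2. **Cut Selection Paradigm.** Instead of moving along a segment, we collect master solutions that the cut is required to exclude. For a finite set $T\subseteq X$, let $P(T)$ be the polyhedron of all $(\rho,\alpha)$ that satisfy (2) and

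$$g(t)\ge1\qquad\text{for all } t\in T\cup\{\bar x\}.$$

Let $G(T)$ be the polyhedron of the corresponding functions $g$. Since cuts can be scaled, $G(T)\neq\emptyset$ holds exactly if some cut excludes $\bar x$ and all of $T$. This has the following consequence.

**Observation 3.2.** *Let $g\in G(T)$, and let $g'$ be a cut with $C_{g'}\subseteq C_g$. Then $G(T\cup\{t\})\ne\emptyset$ for every $t\in C_g\setminus C_{g'}$.*

So $g$ is not $\beta$-dominated if no point of $C_g$ can be added to $T$. Adding points in an arbitrary order may take exponentially many steps. We therefore let the ellipsoid method propose the cuts.

3.3. **Computing Non-Dominated Cuts.** In this section,

$$X=\{x\in\mathbb R^n\mid Dx\le d,\ x_i\in\mathbb Z\text{ for } i\in I\}, \tag{4}$$

where $Dx\le d$ defines a polytope and is part of the input. Let $X_s$ be the finite set of rational points of $X$ with encoding length at most $s$. The first lemma shows that it suffices to work with such a set.

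**Lemma 3.3.** *For rational $\varepsilon\in(0,1]$, one can compute a number $s$, polynomial in the input size and $\log(1/\varepsilon)$, with the following property. For every affine function $g$ and every $x\in X$, there is $t\in X_s$ with $t_I=x_I$, $\|t-x\|_\infty\le\varepsilon$ and $g(t)\le g(x)$.*

*Proof.* Let $\Delta\ge1$ be a bound of polynomial encoding length on the diameter of the polytope, and let $K:=\lceil n\Delta/\varepsilon\rceil$. The vertices of the slice $\{z\mid Dz\le d,\ z_I=x_I\}$ have polynomial encoding length, uniformly in $x$.

Write $x=\sum_{j=0}^n\lambda_jv_j$ as a convex combination of such vertices, where $v_0$ has the smallest value of $g$ among them. Round $\lambda_1,\dots,\lambda_n$ down to multiples of $1/K$, and add the removed weight to $\lambda_0$. The resulting point $t$ lies in the slice and satisfies $g(t)\le g(x)$ and $\|t-x\|_\infty\le n\Delta/K\le\varepsilon$. Its encoding length is polynomial in the input size and $\log K$. □

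**Algorithm 1** (Non-dominated cut generation)

1. Set $T\leftarrow\emptyset$. Let $\varphi$ bound the encoding length of the inequalities describing $P(X_s)$. Start the method of Theorem 2.1 for finding a point in the space of multipliers.
2. Whenever the method queries or outputs a point $(\rho,\alpha)$, do the following.
   - (a) If the point violates an inequality of $P(T)$, answer with that inequality. A repeated query gets its previous answer.
   - (b) Otherwise, let $g$ be its cut and solve the problem
   $$\text{find } t\in X_s \text{ with } g(t)\le0 \text{ and } G(T\cup\{t\})\ne\emptyset. \tag{5}$$
   - (c) If (5) has no solution, **return** $g$. Otherwise, add $t$ to $T$ and answer with the inequality $g(t)\ge1$ in the variables $(\rho,\alpha)$.

A solution of (5) is verified by one linear program. So (5) is an NP search problem, and it can be encoded as a MILP of polynomial size.

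**Lemma 3.4.** *Algorithm 1 returns a cut after a number of steps that is polynomial in the input size and $s$, where solving (5) counts as one step.*

*Proof.* The polyhedron $P(T)$ is non-empty at the start, and (5) keeps it non-empty.

Consider any moment before the algorithm returns, and let $T^*$ be the current set. Every answer given so far is an inequality of $P(T^*)$ that the queried point violates. So the run up to this moment is a legitimate run of the method on the fixed polyhedron $P(T^*)$. Its length is therefore bounded by the polynomial of Theorem 2.1, which does not depend on $T^*$.

Suppose the method ends before Algorithm 1 has returned. It cannot report emptiness, since $P(T^*)\neq\emptyset$. So it outputs a point, which is passed to Step 2. If Step 2 does not return, this point lies outside $P(T^{**})$, where $T^{**}$ is the set after that step. But the run is also legitimate for $P(T^{**})$, so the output lies in $P(T^{**})$. This is a contradiction. □

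Combining the two lemmas gives our first main result.

**Theorem 3.5.** *Let $X$ be a bounded set of the form (4), let $\bar x\in X$ satisfy $f^T\bar x+S(\bar x)>\beta$, and let $\varepsilon\in(0,1]$. With an NP oracle, a cut $g$ that excludes $\bar x$ and has the following properties can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

*i) If $g'$ is a cut with $C_{g'}\subseteq C_g$, then every $x\in C_g$ is within $\ell_\infty$-distance $\varepsilon$ of a point of $C_{g'}$ with the same integer coordinates.*

*ii) If $X\subseteq\mathbb Z^n$ is pure integer, that is, $I=\{1,\dots,n\}$, then $g$ is not $\beta$-dominated.*

*In the pure integer case with $n$ fixed, the oracle is not needed.*

*Proof.* Run Algorithm 1 with $s$ from Lemma 3.3. By Lemma 3.4 it returns, within the stated time, a cut $g\in G(T)$ for which (5) has no solution.

For i), let $x\in C_g$ and choose $t$ as in Lemma 3.3. Then $t\in C_g\cap X_s$. If $t\notin C_{g'}$, Observation 3.2 would show that $t$ solves (5). Hence $t\in C_{g'}$.

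For ii), equality of the integer coordinates means $t=x$. So i) gives $C_{g'}=C_g$.

Finally, let $X$ be pure integer and $n$ fixed. Then $X_s=X$. In each iteration, the vertices of the integer hull $\operatorname{conv}(C_g)$ can be listed in polynomial time (Hartmann, 1989; see also Cook et al., 1992). Suppose $t$ solves (5), and let $g'\in G(T\cup\{t\})$. A vertex that maximizes $g'$ over $\operatorname{conv}(C_g)$ then solves (5) as well. So (5) is solved by one linear program per vertex. □

**Remark.** The tolerance in i) cannot be dropped. Example A.1 has one continuous variable, and every cut in it that excludes $\bar x$ is $\beta$-dominated.

3.4. **Computing Cuts with Small SC-Sets.** We now dispense with the oracle and also control the size of the SC-set. For finite $X$, let

$$\mathrm{opt}:=\min\{|C_g| \mid g\text{ is a cut that excludes }\bar x\}.$$

In this section, $X\subseteq\mathbb Z^n$ is given by a *decision diagram*, which is part of the input. This is a directed graph with node layers $0,\dots,n$, one root in layer $0$ and one terminal in layer $n$. Arcs join consecutive layers and carry integer labels, and the arcs leaving a node have distinct labels. Every node lies on a root–terminal path, and $X$ is the set of label sequences of these paths.

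Diagrams of polynomial size exist for explicit lists and for $\{0,1\}^n$. They also exist for binary sets defined by a fixed number of linear constraints with polynomially bounded integer coefficients.

Let $\mathcal H$ consist of all sets $\{x\in X\mid h(x)\le0\}$ and $\{x\in X\mid h(x)<0\}$ with $h$ affine. Halfspaces in $\mathbb R^n$ have VC-dimension $n+1$, so $|\mathcal H|\le(|X|+1)^{n+1}$ (Sauer, 1972). In algorithms, members of $\mathcal H$ are specified by rational inequalities.

3.4.1. *Indexing the points in a halfspace.* The next lemma replaces exact counting.

**Lemma 3.6.** *For $C\in\mathcal H$, one can compute in polynomial time an integer $M$ with $|C|\le M\le2|C|$, and a polynomial-time map $\iota:\{1,\dots,M\}\to C\cup\{\bot\}$ under which every point of $C$ has exactly one preimage.*

*Proof.* After scaling, $C=\{x\in X\mid w^Tx\le\tau_0\}$ with integer data. Give an arc $a$ into layer $i$ the weight $\omega_a$, equal to $w_i$ times its label. Let $N_u(\tau)$ be the number of paths from node $u$ to the terminal with weight at most $\tau$.

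Let $\ell$ be minimal with $2^{\ell-1}\ge2n$. Let $r(z)$ round a non-negative integer $z$ up to the next integer with at most $\ell$ significant binary digits. Then $r$ is monotone and $z\le r(z)\le(1+\frac1{2n})z$. Set $M_u=N_u$ at the terminal, and otherwise

$$M_u(\tau):=r\Big(\sum_{a=(u,v)}M_v(\tau-\omega_a)\Big).$$

By induction, $N_u\le M_u\le(1+\frac1{2n})^nN_u\le2N_u$. Each $M_u$ is a non-decreasing step function with $O(n\log(2|X|))$ values, and its jumps are at path weights. So all these functions can be computed layer by layer. Let $M:=M_{\rm root}(\tau_0)$.

To evaluate $\iota$, start at the root with budget $\tau_0$. At node $u$ with budget $\tau$, split $\{1,\dots,M_u(\tau)\}$ into consecutive blocks of sizes $M_v(\tau-\omega_a)$, one per outgoing arc, and a remainder. An index in the remainder is mapped to $\bot$. Otherwise, follow the arc of the block, with budget $\tau-\omega_a$ and with the position in the block as the new index. By induction, each path within the budget is reached by exactly one index, and no other path is reached. □

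3.4.2. *An implicit random sample.* Let $p\in(0,1]$ be rational and $J:=\lceil\log_2|X|\rceil$. For $j=0,\dots,J$, let $R_j$ contain each point of $X$ with probability $p_j:=2^{-j}p$, with all choices independent. We call $R:=\bigcup_jR_j$ a *$p$-sample*. It may be exponentially large, but we can separate over it.

**Lemma 3.7.** *Let $C_0\in\mathcal H$, $\delta\in(0,1)$ and $\Lambda:=\lceil\log_2(2(J+1)(|X|+1)^{2n+2}/\delta)\rceil$. A $p$-sample $R$ can be simulated so that, with probability at least $1-\delta$, the following statements hold.*

*i) If $C,C'\in\mathcal H$ and $R\cap(C\setminus C')=\emptyset$, then $|C\setminus C'|<\Lambda/p$.*

*ii) For each of a sequence of adaptively chosen sets $C\in\mathcal H$, we find a point of $R\cap(C\setminus C_0)$ or determine that there is none. We can also list $R\cap C_0$.*

*The running time is polynomial in the number of queries, the encoding lengths of the input, of $p$ and of the queries, in $\log(1/\delta)$, and in $p|C_0|$.*

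*Proof.* Let $\mathcal E$ be the event that, for every $j$, the set $R_j$ meets every difference $C\setminus C'$ with $C,C'\in\mathcal H$ and $p_j|C\setminus C'|\ge\Lambda$. By a union bound, $\mathcal E$ fails with probability at most $(J+1)|\mathcal H|^2e^{-\Lambda}\le\delta/2$. The case $j=0$ gives i).

We reveal the sets $R_j$ only when needed. For each $j$ we store the sets $C$ on which $R_j$ has been revealed, together with the points found. To reveal $R_j\cap C$, apply Lemma 3.6 and select each of the $M$ indices independently with probability $p_j$. Keep the selected points that lie in no set previously revealed at level $j$, and add the stored points of $R_j$ that lie in $C$. The membership of each point in $R_j$ is decided at most once. So the distribution is the same as if all $R_j$ had been drawn in advance.

To answer a query $C$, reveal $R_j\cap C$ for $j=J,J-1,\dots,0$, and stop as soon as a point outside $C_0$ appears. The query $C=C_0$ lists $R\cap C_0$.

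At level $J$ we have $p_JM\le2$. On $\mathcal E$, a level $j<J$ is reached only if $p_{j+1}|C\setminus C_0|<\Lambda$. In both cases,

$$p_jM\le2p_j|C|\le4\Lambda+2p|C_0|=:B.$$

It remains to draw the indices efficiently. We draw their number from the binomial distribution, and then a uniform subset of that size. By Chernoff's bound, the number exceeds $6B+k$ with probability at most $2^{-k}$. The binomial probabilities up to this value can be computed to any polynomial number of digits by repeated squaring. Hence the $i$-th draw can be simulated in polynomial time within total variation distance $\delta/(4i^2)$. These errors sum to less than $\delta/2$.

If the resulting time bound is exceeded, we abort. The value $|C_0|$ in this bound is estimated by Lemma 3.6. □

3.4.3. *Cuts obtained from the sample.* Order affine functions lexicographically by $(\|g\|_\infty,g_0,\dots,g_n)$, where $g_0,\dots,g_n$ are the coefficients of $g$. If $G(U)\ne\emptyset$, let $g_U$ be its unique smallest element. The following is the sampling lemma in our setting.

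**Lemma 3.8.** *Let $g^*$ be a cut that excludes $\bar x$, and let $Y:=X\setminus C_{g^*}$. Let $U$ contain each point of $Y$ independently with probability $q>0$. Then*

$$\mathbb E\,|\{t\in Y\mid g_U(t)<1\}|\le(n+1)\frac{1-q}{q}.$$

*Proof.* We have $G(U)\neq\emptyset$ for all $U\subseteq Y$. Call $t\in U$ *extreme* if $g_{U\setminus\{t\}}(t)<1$.

The set $K$ of all $g\in G(\emptyset)$ that precede $g_U$ is convex. It has no point in common with the intersection of the halfspaces $\{g\mid g(t)\ge1\}$, $t\in U$. By Helly's theorem in $\mathbb R^{n+1}$, at most $n+2$ of these convex sets already have empty intersection. The set $K$ is among them, because $g_U$ lies in all the halfspaces. So $g_V=g_U$ for some $V\subseteq U$ with $|V|\le n+1$. For $t\in U\setminus V$ we get $g_{U\setminus\{t\}}=g_U$. Hence at most $n+1$ points are extreme.

For $t\in Y$, let $\pi_t$ be the probability that $g_{U\setminus\{t\}}(t)<1$. This event is independent of whether $t\in U$. So $t$ is extreme with probability $q\pi_t$, and $g_U(t)<1$ holds with probability $(1-q)\pi_t$. The claim follows from $q\sum_t\pi_t\le n+1$. □

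The three lemmas yield our second main result.

**Theorem 3.9.** *Let $X\subseteq\mathbb Z^n$ be given by a decision diagram, let $\bar x\in X$ satisfy $f^T\bar x+S(\bar x)>\beta$, and let $\varepsilon,\delta\in(0,1)$. There is a randomized algorithm with running time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$ that returns a cut $g$ excluding $\bar x$. With probability at least $1-\delta$, both of the following hold.*

*i) The SC-set satisfies*
$$|C_g|\le\Big(3+\frac{8(n+1)}{\ln(n+1)}\Big)\,\mathrm{opt}.$$

*ii) Every cut $g'$ with $C_{g'}\subseteq C_g$ satisfies $|C_g\setminus C_{g'}|\le\varepsilon\cdot\mathrm{opt}\le\varepsilon|C_g|$.*

*In particular, $g$ is then not $\beta$-dominated if $\varepsilon\cdot\mathrm{opt}<1$.*

*Proof.* Separation for $P(X)$ is a shortest path problem in the diagram. So Theorem 2.1 decides whether $\mathrm{opt}=0$, and in that case finds a cut with empty SC-set. Assume $\mathrm{opt}\ge1$. Put $\kappa:=\ln(n+1)$ and $\gamma:=2+8(n+1)/\kappa$.

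*Phase 1: a small SC-set.* A *trial* with parameter $\lambda>0$ takes a fresh $p$-sample $R$ with $p=\lambda/(1+\lambda)$. It computes $g_R$ if $G(R)\ne\emptyset$.

This takes polynomial time. Lemma 3.7, with $C_0=\emptyset$ and $C=\{x\in X\mid g(x)<1\}$, provides a separation oracle for $P(R)$. After adding a variable for $\|g\|_\infty$, the cut $g_R$ is found by $n+2$ successive linear optimizations. Their optimal values are attained at vertices of one pointed polyhedron, so they have polynomial encoding length. We allow the simulation a failure probability of $1/(4(n+1)^2)$.

Each point belongs to $R$ independently with probability $q$, where $1-q=\prod_j(1-2^{-j}p)$. Since $1-\theta p\ge(1-p)^\theta$ for $\theta\in[0,1]$, we have

$$(1-p)^2\le1-q\le1-p,\qquad\text{and hence}\qquad \frac{1-q}{q}\le\frac1\lambda .$$

Let $g^*$ attain opt, and suppose that $\kappa/(2\,\mathrm{opt})<\lambda\le\kappa/\mathrm{opt}$. The sample avoids $C_{g^*}$ with probability

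$$(1-q)^{\mathrm{opt}}\ge(1+\lambda)^{-2\,\mathrm{opt}}\ge e^{-2\kappa}=(n+1)^{-2}.$$

Conditioned on this event, $R$ is distributed as $U$ in Lemma 3.8. By Markov's inequality, with conditional probability at least $\frac12$,

$$|C_{g_R}|\le\mathrm{opt}+\frac{2(n+1)}\lambda\le\frac\gamma2\,\mathrm{opt}.$$

So the trial produces such a cut with probability at least $1/(4(n+1)^2)$.

We perform $\lceil4(n+1)^2\ln(2/\delta)\rceil$ trials for every $\lambda=2^i$, $i\in\mathbb Z$, in the interval $(\kappa/(2|X|),\kappa]$. One of these values of $\lambda$ lies in the required range. Among the cuts found, together with an arbitrary element of $G(\emptyset)$, let $\hat g$ have the smallest number $M_0$ from Lemma 3.6. Put $C_0:=C_{\hat g}$. With probability at least $1-\delta/2$,

$$|C_0|\le M_0\le\gamma\cdot\mathrm{opt}. \tag{6}$$

*Phase 2: approximate Pareto-optimality.* Let $\theta:=\varepsilon M_0/\lceil\gamma\rceil$. Under (6), we have $\theta\le\varepsilon\cdot\mathrm{opt}$. Apply Lemma 3.7 with $C_0$, failure probability $\delta/2$, and a fresh $p$-sample $R$ with $p:=\min\{1,\Lambda/\theta\}$. Then $p|C_0|\le\Lambda\lceil\gamma\rceil/\varepsilon$, so the simulation takes polynomial time. If it succeeds, then

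$$C,C'\in\mathcal H,\quad R\cap(C\setminus C')=\emptyset\quad\Longrightarrow\quad|C\setminus C'|<\theta. \tag{7}$$

For $p<1$ this is Lemma 3.7 i). For $p=1$ it holds because $R=X$.

Start with $T:=R\setminus C_0$. The set $G(T)$ is non-empty, as it contains a multiple of $\hat g$. List the polynomially many points $t\in R\cap C_0$, and add each of them in turn to $T$ if $G(T\cup\{t\})\ne\emptyset$. These tests use Theorem 2.1. The points of $R\setminus C_0$ are separated by Lemma 3.7, and the other points directly. Finally, return some $g\in G(T)$. If the simulation aborts, return $\hat g$.

The set $C_g\setminus C_0$ avoids $R$. So (6) and (7) give $|C_g|\le(\gamma+\varepsilon)\,\mathrm{opt}$, which proves i).

For ii), suppose that $t\in R\cap(C_g\setminus C_{g'})$. Since $g$ excludes $T$, the point $t$ lies in $R\cap C_0$ and was rejected. By Observation 3.2, $G(T\cup\{t\})\ne\emptyset$ for the final set $T$. The same then holds for the subset of $T$ present when $t$ was tested, which is a contradiction. So $C_g\setminus C_{g'}$ avoids $R$, and (7) proves ii). □

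3.5. **Concluding Remarks.**

3.5.1. *Cuts already in the master problem.* The joint SC-set of the earlier cuts is again of the form (4). If it contains $\bar x$, Theorem 3.5 can be applied to it in place of $X$. The guarantee then refers to the candidates that are actually left.

3.5.2. *Relation to OLS cuts.* Neither algorithm needs a core point or a feasible solution of (1). The cuts are in general not OLS cuts, and Example 3.1 shows that they cannot be. For convex $X$, the OLS cut remains the cheaper choice whenever the conditions of Glomb et al. hold.

## 4. Complexity Results

The next theorem shows that the main restrictions of Section 3 are needed even on the binary cube.

**Theorem 4.1.** *Let $X=\{0,1\}^n$.*

*i) Computing a cut that excludes $\bar x$ and is not $\beta$-dominated is NP-hard under Turing reductions, even if the subproblem has one variable and two constraints.*

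*ii) Deciding whether a given cut is $\beta$-dominated is $\Sigma_2^p$-complete.*

*iii) For every constant $\gamma$, computing a cut that excludes $\bar x$ and satisfies $|C_g|\le\gamma\cdot\mathrm{opt}$ is NP-hard.*

*Proof.* For i), take a Subset Sum instance $a^Tx=\tau$ with positive integers $a_i$. We may assume $0<\tau<\sum_ia_i$, since the other cases are trivial. Use (3) with

$$h_\pm(x)=a^Tx-\tau\pm(x_1-\tfrac12),\qquad \bar x=(1,\dots,1)^T .$$

Both functions exclude all points with $a^Tx>\tau$. No cut excludes a point with $a^Tx<\tau$. Let $g=\rho_+h_++\rho_-h_--\sigma$ be a cut that is not $\beta$-dominated.

Suppose the instance is solvable and all solutions have $x_1=1$. Then $C_{h_+}=\{x\in X\mid a^Tx<\tau\}$ is contained in every SC-set, so $C_g=C_{h_+}$. Evaluating $g$ at a solution gives $\frac12(\rho_+-\rho_-)-\sigma>0$, and thus $\rho_+>\rho_-$. Symmetrically, $\rho_+<\rho_-$ if the instance is solvable and all solutions have $x_1=0$.

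So fixing $x_1=1$ if $\rho_+>\rho_-$, and $x_1=0$ otherwise, preserves solvability. Repeating this at most $n$ times decides the instance. This self-reduction follows Selman (1979).

For ii), suppose $g'$ dominates $g$, and let $t\in C_g\setminus C_{g'}$. After scaling, the multipliers of $g'$ satisfy (2) and $g'\ge1$ on $(X\setminus C_g)\cup\{t\}$. These inequalities have polynomial encoding length, so they have a solution of polynomial encoding length. Guessing this solution and $t$, and checking all $x\in X$, shows membership in $\Sigma_2^p$.

For hardness, let $\Phi(u,v)$ be a 3-CNF formula with $u\in\{0,1\}^k$, $k\geq1$. Deciding whether some $u$ makes $\Phi(u,\cdot)$ unsatisfiable is $\Sigma_2^p$-complete (Stockmeyer, 1976; Wrathall, 1976). Use binary master variables $x=(z,u,v,r)$, with one variable $z$ and three variables $r_{j1},r_{j2},r_{j3}$ for each clause $j$. Let $L_j(u,v)$ be the sum of the three literals of clause $j$, and put

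$$w_j:=L_j(u,v)-z-r_{j1}-r_{j2}-r_{j3},\qquad W:=\sum_j5^jw_j .$$

Since $|w_j|\le4$, we have $W=0$ exactly if all $w_j$ vanish. For $z=0$, every pair $(u,v)$ extends to a point with $W=0$. For $z=1$, exactly the satisfying assignments do.

Use (3) with the functions $g:=W+z-\frac12$ and $W\pm(u_i-\frac12)$, $i=1,\dots,k$. The cuts are the functions

$$g'=\mu W+\zeta(z-\tfrac12)+\sum_i\xi_i(u_i-\tfrac12)-\sigma,\qquad \zeta,\sigma\ge0,\quad \zeta+\|\xi\|_1\le\mu .$$

No cut excludes a point with $W\le-1$. The cut $g$ excludes exactly the points with $W\ge1$ and those with $W=0$ and $z=1$.

Suppose $g'$ dominates $g$. Then $g'$ excludes a point with $W=0$ and $z=0$. Write its $u$-part as $\mathbf 1-u^*$. If $\Phi(u^*,\cdot)$ were satisfiable, $g'$ would also exclude a point with $W=0$, $z=1$ and $u=u^*$. But the values of $g'$ at these two points sum to $-2\sigma\le0$. So $\Phi(u^*,\cdot)$ is unsatisfiable.

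Conversely, let $\Phi(u^*,\cdot)$ be unsatisfiable. Choose $\xi_i=1-2u_i^*$, $\zeta=k-1$, $\mu=2k-1$ and $\sigma=0$. Then

$$g'=\mu W+(k-1)(z-\tfrac12)+\|u-u^*\|_1-\tfrac k2 .$$

This is at least $\mu/2$ if $W\ge1$. It is at least $\frac12$ if $W=0$ and $z=1$, because then $u\ne u^*$. It equals $\frac12$ at the points with $W=0$, $z=0$ and $u=\mathbf 1-u^*$. So $g'$ dominates $g$.

For iii), take non-empty sets $Q_1,\dots,Q_k\subseteq\{1,\dots,n\}$ with $n\ge2$, and let $\nu$ be the minimum size of a set meeting all of them. Approximating $\nu$ within any constant factor is NP-hard (see Dinur and Steurer, 2014). Let $z_j:=|Q_j|^{-1}\sum_{i\in Q_j}e_i$. Use $f=0$, $c=0$, $\beta=0$, $\bar x=(1,\dots,1)^T$ and the subproblem constraints

$$x=\sum_jy_jz_j,\qquad \sum_jy_j\le1,\qquad y\ge0 .$$

By (2), the cuts are exactly the affine functions that are non-positive at $0,z_1,\dots,z_k$.

Every SC-set therefore contains $0$ and, for each $j$, some $e_i$ with $i\in Q_j$. So every cut $g$ yields a hitting set of size at most $|C_g|-1$. Conversely, for a hitting set $K$, the function

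$$2n\Big(\sum_ix_i-1\Big)+1-n\sum_{i\in K}x_i$$

is a cut with SC-set $\{0\}\cup\{e_i\mid i\in K\}$. Hence $\mathrm{opt}=\nu+1$, and a $\gamma$-approximate cut yields a hitting set of size at most $2\gamma\nu$. □

**Remark.** By Theorem 3.5 and part i), non-dominated cuts for bounded pure integer master sets can be computed in polynomial time if and only if P = NP. Part i) also shows that $1/\varepsilon$ in Theorem 3.9 cannot be replaced by $\log(1/\varepsilon)$ unless NP ⊆ BPP, since one could then take $\varepsilon=2^{-n-1}$. By part ii), recognizing a non-dominated cut is harder than finding one, unless the polynomial hierarchy collapses.

## 5. Summary and Outlook

The Pareto-optimality of Glomb et al. can be achieved without convexity. On bounded pure integer master sets, polynomially many calls to an NP oracle suffice, and the problem is NP-hard. On master sets given by a decision diagram, randomized polynomial time suffices for approximate Pareto-optimality together with an $O(n/\log n)$ guarantee on the size of the SC-set.

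We do not know the best achievable factor on $\{0,1\}^n$, or whether Theorem 3.9 can be derandomized. It also remains to be tested whether a few rounds of Algorithm 1, with a practical cutting-plane method in place of the ellipsoid method, pay off within Branch-and-Benders-Cut.

## Appendix A. Example

**Example A.1** (With a continuous master variable, every cut that excludes the iterate can be dominated). Let

$$X=\{x\in\mathbb Z\times\mathbb R\mid 0\le x_1\le1,\ |x_2|\le x_1\},\qquad \bar x=(0,0)^T.$$

The set $X$ consists of $\bar x$ and the segment $\{1\}\times[-1,1]$. Use (3) with the functions $\frac12-x_1$, $x_2$ and $-x_2$. The cuts are

$$g(x)=\rho(\tfrac12-x_1)+\xi x_2-\sigma,\qquad \rho,\sigma\ge0,\quad \xi\in\mathbb R .$$

Such a cut excludes $\bar x$ exactly if $\rho/2>\sigma$. On the segment, it excludes the points with $\xi x_2>\rho/2+\sigma$, and this bound is positive.

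Replace $\xi$ by a number $\xi'$ of the same sign, or of either sign if $\xi=0$, with $|\xi'|>\max\{|\xi|,\rho/2+\sigma\}$. The new cut still excludes $\bar x$, and it excludes a strictly larger part of the segment. Hence it $\beta$-dominates $g$.
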